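# An Exact Criterion on the Recourse Matrix for Convergence of Bernoulli SPSA

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask which nondifferentiable convex functions are minimized by simultaneous perturbation stochastic approximation (SPSA) with its usual Bernoulli perturbations. We answer this for the class of finite value functions of linear programs with a given constraint matrix, the decision variable being the right-hand side. Under standard gain and noise conditions, SPSA converges for all expectations of such functions plus smooth convex terms if and only if the matrix passes a finite test. In the arrangement of hyperplanes orthogonal to its columns, every line, and every plane containing at least three lines, must be spanned by $\{0,\pm1\}$-vectors with disjoint supports. If the unit vectors are among the columns, this says that the matrix is that of a bidirected network, up to column scaling. If the test fails, noise-free SPSA can converge to a nonminimizing point of a strongly convex function. We also prove convergence for polyhedral multimodular functions, and classify individual polyhedral functions in dimension at most three.**

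***Index Terms*—Hyperplane arrangement, network flow, simultaneous perturbation stochastic approximation (SPSA), stochastic linear programming, subgradient.**

## I. Introduction

Spall's simultaneous perturbation stochastic approximation (SPSA) [14] forms a search direction from two function measurements, usually taken along a Bernoulli $\pm1$ vector. Its convergence for differentiable objectives is well understood. Many objectives have kinks, however. A standard example is the expected cost of a linear program that is solved after capacities have been chosen and a discrete demand has been observed.

For general Lipschitz convex functions, convergence is known when the perturbations have a suitable continuous distribution [1], [3], [9], [12]. Those proofs compare the mean step with the gradient of a smoothed objective, and they do not apply to Bernoulli perturbations.

He, Fu, and Marcus [6], motivated by capacity allocation, state that SPSA with finitely supported perturbations converges for every continuous convex objective. Their proof replaces a difference quotient by a directional derivative at a moving point. It also treats a subgradient that depends on the perturbation as independent of it. The statement is false in this generality, as Example 1 below shows. This leaves the question of which linear programs the unmodified algorithm can handle.

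In this note, we answer that question by a necessary and sufficient condition on the constraint (recourse) matrix (Proposition 3). Only two obstructions matter: a segment and a triangle of subgradients in the wrong position. In their absence, a matroid argument shows that the mean step near a kink is an exact subgradient at that kink, in every dimension. The obstructions apply to all polyhedral convex functions (Proposition 2), and in dimension at most three they are the only ones (Proposition 4).

The closest result we know is due to Khan and Yuan [7]. They show that a centered difference of directional derivatives is a subgradient in two variables, though not in three. That result concerns a stencil centered at the kink, whereas SPSA requires control of every offset between the stencil and the kink. Ohzeki [10] computes the finite-width mean step of SPSA on Fourier modes.

Specifically, we minimize a finite convex function $f$ on $R^r$ over a nonempty compact convex set $H$ by

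$$\theta_{k+1}=\Pi_H\left(\theta_k-\alpha_k\Delta_k\frac{F_k^+-F_k^-}{2c_k}\right),\qquad F_k^\pm=f(\theta_k\pm c_k\Delta_k)+\phi_k^\pm. \tag{1}$$

Here $\Pi_H$ is the Euclidean projection, and $\Delta_k$ is uniform on $\{\pm1\}^r$ and independent of the past. We use the following conditions.

A.1) $\alpha_k,c_k>0$, $c_k\to0$, $\sum\alpha_k=\infty$, and $\sum(\alpha_k/c_k)^2<\infty$.

A.2) Given the past and $\Delta_k$, the noise $\phi_k^+-\phi_k^-$ has mean zero and variance at most $\sigma^2$.

Let $M$ be a matrix with $r$ rows, rank $r$, and nonzero columns $m_j$. A *value function of $M$* is a function

$$p(\theta)=\min\Big\{\sum_j\varphi_j(v_j):\ Mv=\theta-\xi\Big\} \tag{2}$$

that is finite on $R^r$. The costs $\varphi_j$ are polyhedral convex functions of one variable. They may take the value $+\infty$, so sign and capacity constraints are included.

## II. The Mean Step and Sign Subspaces

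Let $\Delta$ be uniform on $\{\pm1\}^r$. The conditional mean of the gradient estimate in (1) is $g_{c_k}(\theta_k)$, where

$$g_c(\theta)=c^{-1}E[\Delta f(\theta+c\Delta)].$$

We call $g_c$ the *mean step* of $f$.

For a polytope $K$, let $h_K(z)=\max_{y\in K}y\cdot z$ and $D(K)=\operatorname{span}(K-K)$. Let $K_w$ be the face on which $w\cdot y$ is maximal. From now on, a *polyhedral function* is a maximum of finitely many affine functions on $R^r$. If $p$ is polyhedral and $K=\partial p(\theta)$, then [13]

$$p(\theta+z)=p(\theta)+h_K(z)\quad\text{for all small }z. \tag{3}$$

In particular, every face of $K$ is also a subdifferential of $p$. For $\theta'$ near $\theta$ and small $c$, the mean step of $p$ at $\theta'$ equals $G_K((\theta'-\theta)/c)$, where

$$G_K(x)=E[\Delta\,h_K(x+\Delta)]. \tag{4}$$

The vector $G_K(x)$ is additive under Minkowski sums of polytopes. It depends on $x$ only through the orthogonal projection of $x$ onto $D(K)$.

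Call $K$ *faithful* if $G_K(x)\in K$ for all $x$. Call a polyhedral function faithful if all its subdifferentials are. Sums of faithful functions are faithful.

A *sign vector* is a nonzero multiple of a nonzero vector in $\{0,\pm1\}^r$. A *root* is a sign vector with at most two nonzero entries. A *sign subspace* is the span of sign vectors with disjoint supports, and these supports are its *blocks*. Sign subspaces are the flats of the reflection arrangement of type $B$ [15].

*Lemma 1:* For a subspace $U$, the following are equivalent: a) $U$ is a sign subspace; b) $U^\perp$ is spanned by roots; c) $U$ is closed under coordinatewise cubing.

*Proof:* A sign subspace is defined by equations $y_i=0$ and $y_i=\pm y_j$, and such equations survive cubing. Hence a) implies b), and b) implies c).

Assume c). Choose $y\in U$ such that every equation of this form satisfied by $y$ holds on all of $U$. Write $y=\sum_l t_lb_l$, with $t_1>t_2>\cdots>0$ and disjointly supported nonzero $b_l\in\{0,\pm1\}^r$. Then $U\subset\operatorname{span}\{b_l\}$. Repeated cubing and normalization give $b_1\in U$ in the limit. Subtracting $t_1b_1$ and repeating, we obtain $b_l\in U$ for all $l$. □

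Roots matter because of the following identity. Let $d$ be a root with entries in $\{0,\pm1\}$, and let $\Delta'$ be $\Delta$ with the coordinates in the support of $d$ set to zero. Conditioning on $\Delta'$ gives, for any function $\psi$,

$$E[(d\cdot\Delta)\psi(x+\Delta)]=\tfrac12E[\psi(x+\Delta'+d)-\psi(x+\Delta'-d)]. \tag{5}$$

Applying (5) to the roots that span $U^\perp$, we obtain, for any sign subspace $U$,

$$K\subset y_0+U\quad\Longrightarrow\quad G_K(x)\in y_0+U. \tag{6}$$

*Lemma 2:* Let $K$ be a polytope and $w\ne0$. Assume the following.

a) $w=\sum_l d_l$ for roots $d_l$ such that $a\cdot d_l\ge0$ whenever $a$ is parallel to an edge of $K$ and $a\cdot w>0$.

b) $K_w$ is a sum of polytopes, each lying in a translate of a sign subspace contained in $w^\perp$.

Then $w\cdot G_K(x)\le h_K(w)$ for all $x$. Both assumptions hold if $w$ is a root.

*Proof:* For almost every $z$, the maximizer of $y\cdot z$ over $K$ is unique, and the line $z+tw$ misses all cones of codimension at least two in the normal fan of $K$. As $t$ increases from zero, the maximizing vertex moves from $\nabla h_K(z)$ to $\nabla h_{K_w}(z)$ along edge vectors $a$ with $a\cdot w>0$. By a),

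$$d_l\cdot\nabla(h_{K_w}-h_K)\ge0\quad\text{almost everywhere}.$$

Thus the Lipschitz function $h_{K_w}-h_K$ is nondecreasing along $d_l$, and (5) gives $d_l\cdot G_K\le d_l\cdot G_{K_w}$. Sum over $l$. By b), (6), and additivity, $w\cdot G_{K_w}=h_K(w)$.

If $w$ is a root, take $d_1=w$ and note that $w^\perp$ is a sign subspace. □

## III. Basic Convergence and Nonconvergence Results

We consider objectives of the form

$$f(\theta)=q(\theta)+E[p(\theta,\chi)]. \tag{7}$$

Here $q$ is convex and continuously differentiable, and $p(\cdot,\chi)$ is polyhedral. We assume that $p(\theta,\chi)$ is integrable for each $\theta$ and that its Lipschitz constant in $\theta$ is integrable. Let $S_H$ be the set of minimizers of $f$ over $H$.

*Proposition 1:* Assume A.1) and A.2). If every $p(\cdot,\chi)$ in (7) is faithful, then $\operatorname{dist}(\theta_k,S_H)\to0$ with probability one (w.p.1).

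*Proof:* See the Appendix. □

For the negative results we use the customary gains

$$\alpha_k=\frac{\alpha}{(k+k_0)^s},\qquad c_k=\frac{c}{(k+k_0)^\gamma},\qquad \alpha,c,\gamma>0,\quad\gamma+\tfrac12<s\le1, \tag{8}$$

which satisfy A.1). We assume either exact observations, or A.2) together with $s>2\gamma+\frac12$.

We say that $p$ *traps* SPSA if, for every $\bar\theta$ in some nonempty open set, the strongly convex function

$$f(\theta)=p(\theta)+\tfrac12|\theta-\bar\theta|^2 \tag{9}$$

has a nonminimizing point $\theta^\circ$ with the following property. For every $H$ with $\theta^\circ$ in its interior, and all gains and noises as above, the initial point can be chosen so that $P(\theta_k\to\theta^\circ)\to1$ as $k_0\to\infty$.

*Lemma 3:* Let $p$ be polyhedral, $K=\partial p(\theta^\circ)$, and $D=D(K)$. Let $P_D$ be the orthogonal projection onto $D$. Suppose that

$$G_K(x)=G_K(x_0)+J(x-x_0)$$

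for $x\in D$ near some $x_0\in D$, where $J:D\to R^r$ is linear. If $G_K(x_0)\notin K$ and all eigenvalues of $P_DJ$ have positive real part, then $p$ traps SPSA. The point $\theta^\circ$ corresponds to $\bar\theta=\theta^\circ+G_K(x_0)$.

*Proof:* See the Appendix. □

Consider two conditions on a polyhedral function $p$.

B.1) Every one-dimensional subdifferential is parallel to a sign vector.

B.2) Every two-dimensional subdifferential $K$ is centrally symmetric or has $D(K)$ equal to a sign subspace.

*Proposition 2:* If a polyhedral function violates B.1) or B.2), then it traps SPSA.

*Proof:* We verify the hypotheses of Lemma 3. They are invariant under translating $K$. They are also invariant under replacing $K$ by $-K$, since $G_{-K}(x)=-G_K(-x)$.

*Segments.* Let $K=[-a,a]$, where $a\neq0$ is not a sign vector. For $t=a\cdot x>0$,

$$G_K(x)=\Psi(t):=E[\Delta\,\tau_t(a\cdot\Delta)],\qquad \tau_t(u)=\max\{-t,\min\{u,t\}\}.$$

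(For small $t$, $\Psi(t)/t$ is the vector of Chow parameters [2] of a threshold function.) On the finite range of $a\cdot\Delta$, the function $u^3$ is a linear combination of the $\tau_t$ with $0<t\le\|a\|_1$. If all these $\Psi(t)$ belonged to $Ra$, then so would

$$E[\Delta(a\cdot\Delta)^3]=3|a|^2a-2(a_1^3,\ldots,a_r^3),$$

contrary to Lemma 1. Since $\Psi$ is continuous and piecewise affine, some $t_0\in(0,\|a\|_1)$ that is not a breakpoint has $\Psi(t_0)\notin Ra$. There the only eigenvalue of $P_DJ$ is

$$a\cdot\Psi'(t_0)=E\big[|a\cdot\Delta|\,1\{|a\cdot\Delta|>t_0\}\big]>0.$$

*Polygons.* Now suppose that B.1) holds and $K$ violates B.2). Then $K$ has at least three edge directions, all of them sign vectors. Let $a,a'\in\{0,\pm1\}^r$ be two of them. Since $D(K)$ is not a sign subspace, the pairs $\pm(a_i,a_i')$ include at least three of $(1,0)$, $(0,1)$, $(1,1)$, $(1,-1)$.

For a third direction $ua+va'$, with $uv\ne0$, the corresponding numbers among $|u|$, $|v|$, $|u+v|$, $|u-v|$ take only one nonzero value. One of the last two equals $|u|+|v|$, so $(1,1)$ and $(1,-1)$ cannot both occur. Changing the sign of $a'$ if necessary, we find that the pairs are $(1,0)$, $(0,1)$, $(1,1)$, and that $v=-u$.

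Hence the edge directions are $b_i-b_j$ for three disjointly supported nonzero vectors $b_1,b_2,b_3\in\{0,\pm1\}^r$. A polygon with three edge directions that is not centrally symmetric is a triangle plus segments. Up to translation and sign, therefore,

$$h_K(z)=\mu\max_i b_i\cdot z+\sum_{i<j}\mu_{ij}\max\{b_i\cdot z,\,b_j\cdot z\},\qquad\mu>0,\quad\mu_{ij}\ge0.$$

Put $n_i=|b_i|^2$ and $X_i=b_i\cdot x$. By symmetry within the supports, $G_K(x)=\sum_i\Gamma_i(X)b_i$. The $\Gamma_i$ do not change when a common constant is added to the $X_j$. A maximum has decreasing differences, so (5) shows that $\Gamma_i$ is nonincreasing in $X_j$ for $j\ne i$. This holds for each term of $h_K$ separately.

Wherever $G_K$ is affine, the matrix $\Lambda=(n_i\,\partial\Gamma_i/\partial X_j)$ thus has zero row sums and nonpositive off-diagonal entries. The map $x\mapsto X$ identifies $D(K)$ with $R^3/R(1,1,1)$, and it identifies $P_DJ$ with the map induced by $\Lambda$.

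Choose a point near which $G_K$ is affine and at which $\epsilon_i:=X_i+n_i-X_3+n_3$ satisfy $0<\epsilon_2<\epsilon_1<2$. Let $I_1,I_2,I_3$ be the indicators of $b_1\cdot\Delta=n_1$, $b_2\cdot\Delta=n_2$, and $b_3\cdot\Delta=-n_3$. They are independent, with means $\pi_i=2^{-n_i}$, and

$$\max_i b_i\cdot(x+\Delta)=b_3\cdot(x+\Delta)+I_3(\epsilon_1I_1+\epsilon_2I_2-\epsilon_2I_1I_2).$$

The triangle therefore contributes to $\Gamma_1,\Gamma_2,\Gamma_3$ the multiples by $\mu$ of

$$\pi_1\pi_3(\epsilon_1-\pi_2\epsilon_2),\qquad \pi_2\pi_3(1-\pi_1)\epsilon_2,\qquad 1-\pi_3(\pi_1\epsilon_1+\pi_2\epsilon_2-\pi_1\pi_2\epsilon_2).$$

These sum to $1-\pi_1\pi_2\pi_3\epsilon_2$. By (6), each segment contributes exactly $\mu_{ij}$ to $\sum_i\Gamma_i$. Every point of $K$ has coefficient sum $\mu+\sum\mu_{ij}$, so $G_K(x)\notin K$.

The same formulas give $\Lambda_{13},\Lambda_{23}<0$. The induced map has trace $\operatorname{tr}\Lambda>0$. Its determinant is the sum of the principal $2\times2$ minors of $\Lambda$. These are nonnegative, and the leading one is at least $\Lambda_{13}\Lambda_{23}>0$. Both eigenvalues thus have positive real part. □

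*Example 1:* For $p(\theta)=|\theta_1+2\theta_2|$, we have $\Psi(t)=(0,t)$ when $0<t<1$. With $\bar\theta=(0,1/2)$, the minimizer of (9) is $(-1/5,1/10)$, but SPSA is trapped at the origin. Exact observations, the gains (8), and $H=[-1,1]^2$ satisfy all hypotheses of [6, Prop. 2].

## IV. Convergence for Value Functions of Linear Programs

Let $W$ be the set of columns of $M$. An *$M$-polytope* is a nonempty polytope that is an intersection of half-spaces with normals in $\pm W$. If $v$ is optimal in (2), linear programming duality gives

$$\partial p(\theta)=\{y:\ m_j\cdot y\in\partial\varphi_j(v_j)\text{ for all }j\},$$

which is an $M$-polytope. Conversely, if $K$ is an $M$-polytope, then $h_K$ is the value function with $\xi=0$ and $\varphi_j(t)=h_K(tm_j)$.

A *flat* is an intersection of hyperplanes $w^\perp$ with $w\in W$, including $R^r$ itself. A *line* is a one-dimensional flat. Since $W$ spans $R^r$, every flat is spanned by the lines it contains. The criterion is as follows.

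C.1) Every line is a sign subspace.

C.2) Every two-dimensional flat containing at least three lines is a sign subspace.

A nonzero flat is *irreducible* if it is not a direct sum of two nonzero subspaces such that every column vanishes on at least one of them. Equivalently, the nonzero restrictions of the columns to the flat form a connected matroid. Every flat is a direct sum of irreducible flats, with each column nonzero on at most one summand. Conditions C.1) and C.2) concern exactly the irreducible flats of dimensions one and two.

We use three facts about matroids [11]:

- Two intersecting connected sets have a connected union.
- A loopless matroid with a connected spanning subset is connected.
- For each element of a connected matroid, either its deletion or its contraction is connected (Tutte's theorem).

*Lemma 4:* Under C.1) and C.2), every irreducible flat is a sign subspace.

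*Proof:* We use induction on the dimension. Let $L$ be irreducible of dimension $m\ge3$. The distinct hyperplanes $L\cap w^\perp$ of $L$ form a simple connected matroid $N$ of rank $m$. Delete elements one at a time, for as long as connectivity can be preserved. The rank does not drop, because a connected matroid with at least two elements has no coloop. The result $N'$ therefore has at least $m+1\ge4$ elements.

For each $e\in N'$, Tutte's theorem shows that $N'/e$ is connected. It spans the loopless matroid $N/e$, which is then connected too. So at least four distinct hyperplanes of $L$ are irreducible flats. By induction, they are sign subspaces.

For $v\in L^\perp$, the cubic form $\sum_i v_iy_i^3$ vanishes on these four hyperplanes by Lemma 1. It therefore vanishes on $L$. Thus $L$ is closed under cubing, and Lemma 1 applies. □

The criterion does not force the columns to be roots. The next lemma shows that they split into roots as Lemma 2 requires.

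*Lemma 5:* Suppose that $R^r$ is irreducible and that every irreducible flat is a sign subspace. Let $w\in\pm W$, and let $\mathcal A$ be the set of vectors $a$ that span a line and satisfy $a\cdot w>0$. Then $w$ is a sum of roots $d_l$ with $a\cdot d_l\ge0$ for all $a\in\mathcal A$.

*Proof:* We may assume that $w$ is not a root, so $w^\perp$ is not a sign subspace. Write $w^\perp=L_1\oplus\cdots\oplus L_n$ with irreducible summands. Let $W_j$ be the set of columns that are nonzero on $L_j$, and put $L_S=\sum_{j\in S}L_j$.

*Step 1: $Ra+L_S$ is an irreducible flat for all $a\in\mathcal A$ and all $S$.* The columns in $W_j$ that vanish on $a$ have no common nonzero null vector in $L_j$. Indeed, such a vector would be annihilated by every column vanishing on $a$, and would thus be parallel to $a$. Taking these columns for all $j\notin S$ cuts out $Ra+L_S$, which is therefore a flat.

The spans of the sets $W_j\cup\{w\}$ are independent modulo $Rw$. A component of $W_j\cup\{w\}$ that missed $w$ would thus disconnect $W$. So these sets are connected, and so is their union over a nonempty $S$. This union spans the annihilator of $L_{S^c}$, which restricts isomorphically onto the dual of $Ra+L_S$. Hence the flat is irreducible. The case of empty $S$ is trivial.

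*Step 2: $w^\perp$ is a direct sum of two sign subspaces.* Choose $S$ maximal such that $U_1=L_S$ is a sign subspace. Pick $j\notin S$ and put $U_2=L_j$. Then $U_1+U_2$ is not a sign subspace, whereas each $Ra+U_1+U_2$ is one by Step 1. Intersections of sign subspaces are sign subspaces, so $Ra+U_1+U_2$ is the same space for all $a\in\mathcal A$.

Suppose that a further summand $L_i$ remains, and fix $a\in\mathcal A$. Since $Ra+L_i$ is irreducible, some column vanishes neither on $a$ nor on $L_i$. Its kernel in $Ra+L_i$ is a flat not contained in $w^\perp$, so it contains some $a'\in\mathcal A$. This $a'$ has a nonzero $L_i$-component, contradicting $a'\in Ra+U_1+U_2$. Hence $w^\perp=U_1\oplus U_2$.

*Step 3: Splitting $w$.* Let $I$ be the support of $w$. The projection of $w^\perp$ onto the coordinates in $I$ has dimension $|I|-1$. So at least $|I|-1$ blocks of $U_1$ and $U_2$, counted together, meet $I$. One of the two subspaces, say $U$, thus has at least $(|I|-1)/2$ blocks meeting $I$.

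Since $w\perp U$, each of these blocks contains at least two elements of $I$. They therefore divide $I$ into pairs, with at most one element left over. That element either lies outside all blocks or turns one pair into a triple.

Change the signs of coordinates so that the vectors of $U$ are constant on blocks. Split $w$ into its restrictions to the blocks and to the remaining coordinates. Every nonzero piece is a root, except for a triple. The entries of a triple sum to zero, so it can be written as

$$u(e_i-e_k)+v(e_j-e_k),\qquad uv>0, \tag{10}$$

which is a sum of two roots.

*Step 4: Checking signs.* Let $a\in\mathcal A$. By Step 1, $Ra+U$ is a sign subspace with one more block than $U$. It arises by splitting one block in two, or by adding a block outside the old ones. So $a$ is orthogonal to all pieces of $w$ but one, and its inner product with that piece is $a\cdot w>0$.

If that piece is (10), then $a$ takes only two values on its block. Hence $a_i-a_k$ and $a_j-a_k$ do not have opposite signs, and both roots in (10) have nonnegative inner product with $a$. □

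We can now prove the main result.

*Proposition 3:* Let $M$ have full row rank and nonzero columns.

a) If C.1) and C.2) hold, every $M$-polytope is faithful. Consequently, under A.1) and A.2), $\operatorname{dist}(\theta_k,S_H)\to0$ w.p.1 for every objective (7) in which the $p(\cdot,\chi)$ are value functions of $M$.

b) If C.1) or C.2) fails, some value function of $M$ traps SPSA.

*Proof:* a) An $M$-polytope is a sum of $M$-polytopes lying in the irreducible summands of $R^r$. We may therefore assume $K\subset L$, with $L$ irreducible. By Lemma 4 and (6), $G_K(x)\in L$. It remains to show that $w\cdot G_K(x)\le h_K(w)$ for each $w\in\pm W$ that is nonzero on $L$.

Choose one coordinate in each block of $L$. These coordinates identify $L$ with $R^m$. The identification commutes with cubing, so it preserves sign subspaces. On $L$, the functional $w$ agrees with a vector $w'$ supported on the chosen coordinates. The edges of $K$ are parallel to lines, so Lemma 5, applied in $R^m$, gives assumption a) of Lemma 2 for $w'$.

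The face $K_{w'}=K_w$ lies in a translate of $L\cap w^\perp$. Each of its constraints involves at most one irreducible summand of that flat. The face is thus a sum of polytopes in translates of those summands, and Lemma 4 gives assumption b). Hence

$$w\cdot G_K(x)=w'\cdot G_K(x)\le h_K(w')=h_K(w).$$

Convergence follows from Proposition 1.

b) Every line contains a segment that is an $M$-polytope. Every two-dimensional flat with at least three lines contains a triangle that is an $M$-polytope. Take such a $K$ in an offending flat, and apply Proposition 2 to $h_K$. □

Recourse models commonly include shortage and surplus variables, so that the unit vectors are columns. The criterion then takes a simple form.

*Corollary 1:* Suppose that the columns of $M$ include $e_1,\ldots,e_r$. Then C.1) and C.2) hold if and only if every column is a root, that is, $M$ is the incidence matrix of a bidirected network up to column scaling.

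*Proof:* If all columns are roots, all flats are sign subspaces by Lemma 1. Conversely, a column with exactly two nonzero entries $(u,v)$ gives the line spanned by $(v,-u)$ in those coordinates, so C.1) forces $|u|=|v|$.

If a column has three or more nonzero entries, intersect its kernel with the coordinate subspace of three of them. The result is a two-dimensional flat containing three lines. Its normal in those coordinates is not a root, which violates C.2). □

Thus SPSA converges for expected transportation and minimum-cost flow costs of the form (7), as functions of the supplies, with any demand distribution.

Without all the unit vectors, more matrices qualify. For example, the columns $e_1$, $e_1-e_2$, $e_2-e_3$, $e_3$, and $(1,-1,1)$ satisfy C.1) and C.2), because the kernel of the last column contains only the lines spanned by $(1,1,0)$ and $(0,1,1)$. Adding the column $e_2$ destroys the property.

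## V. Convergence for Individual Polyhedral Functions

*Proposition 4:* A polyhedral function $p$ is faithful in each of the following cases.

a) $r\le3$, and B.1) and B.2) hold.

b) Every one-dimensional subdifferential is parallel to a vector $e_{i+1}+\cdots+e_j$ of consecutive ones.

In particular, for $r\le3$, SPSA converges for $p$ plus every smooth convex function, under all choices satisfying A.1) and A.2), if and only if B.1) and B.2) hold.

*Proof:* Let $K$ be a subdifferential of $p$.

a) The function $h_K$ is linear on each chamber of the arrangement of all hyperplanes orthogonal to sign vectors. So $K$ is cut out by the inequalities $w\cdot y\le h_K(w)$ with $w$ orthogonal to $r-1$ independent sign vectors. For $r\le2$, these $w$ are roots. For $r=3$, cross products give two further types, up to scaling, signs, and permutations:

$$(1,1,1)=\tfrac12\big[(1,1,0)+(1,0,1)+(0,1,1)\big],\qquad(1,1,2)=(1,0,1)+(0,1,1).$$

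Let $a\in\{0,\pm1\}^3$ satisfy $a\cdot w\ge1$. In the first case, all $a_i+a_j\ge0$. In the second, $a_1+a_3\le-1$ would force $a_3\le0$ and $a_2+a_3\le1$, hence $a\cdot w\le0$. The same holds with $a_1$ and $a_2$ exchanged. This gives assumption a) of Lemma 2.

The face $K_w$ is a point, an edge, or, by B.2), a centrally symmetric polygon. It is therefore a translate of a sum of segments parallel to sign vectors, which gives assumption b).

b) Put $u_0=-e_1$, $u_j=e_j-e_{j+1}$ for $0<j<r$, and $u_r=e_r$. These are roots with sum zero. The injective map $y\mapsto(u_0\cdot y,\ldots,u_r\cdot y)$ sends vectors of consecutive ones to differences of two unit vectors.

A polytope with such edge directions is a submodular base polytope [4]. It is cut out by bounds on the sums of coordinates over subsets $S$, and the face maximizing such a sum is a product of polytopes in the coordinates $S$ and $S^c$.

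We therefore apply Lemma 2 to $w=\sum_{j\in S}u_j$, for nonempty proper $S$. An edge vector $a$ with $a\cdot w>0$ has $a\cdot u_j\ge0$ for all $j\in S$. The two factors of $K_w$ lie in translates of $\{u_j:j\in S\}^\perp$ and $\{u_j:j\notin S\}^\perp$. Both are sign subspaces contained in $w^\perp$.

The last assertion follows from a) and Propositions 1 and 2. □

Case b) is the polyhedral form of Hajek's multimodularity [5], [8]. It includes the waiting time $\max_{0\le i\le n}\sum_{l=i+1}^n(\chi_l-\theta_l)$ in a single-server queue, as a function of the interarrival times.

*Corollary 2:* In every dimension, the following hold.

a) A sum $\sum_j|a_j\cdot\theta-\beta_j|$, with all $a_j\neq0$, is faithful if every $a_j$ is a sign vector. Otherwise it traps SPSA.

b) The Lovász extension of a submodular set function is faithful if the set function is a weighted graph cut plus a modular function. Otherwise it traps SPSA.

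*Proof:* a) A segment parallel to a sign vector is cut out by root inequalities, so it is faithful by Lemma 2. For the converse, B.1) fails at a generic point of an offending hyperplane.

b) The extension is $h_K$ for a polytope $K$ with edge directions $e_i-e_j$ [4]. A plane containing three such directions is not a sign subspace. So B.2) holds only if all two-dimensional faces are centrally symmetric, in which case $K$ is a sum of segments [16]. This means that $h_K$ is linear plus $\sum\mu_{ij}|\theta_i-\theta_j|$ with $\mu_{ij}\ge0$. Now use a) and Proposition 2. □

## VI. Conclusion

We have determined the constraint matrices for which Bernoulli SPSA minimizes every objective built from their value functions as in (7). Network flow costs, queueing delays, and anisotropic total variation penalties need no smoothing. In contrast, $|\theta_1+2\theta_2|$ and $\max\{\theta_1,\theta_2,\theta_3\}$ trap the algorithm.

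The classification of individual functions remains incomplete. Conditions B.1) and B.2) are necessary in every dimension, but we do not know whether they suffice for an arbitrary polyhedral function when $r\ge4$.

## Appendix

### Proof of Proposition 1

Let $\vartheta_n\to\theta$ and $z_n\to z$ in $H$, and let $c_n'\to0$. By (3) and faithfulness, for each $\chi$, the mean step of $p(\cdot,\chi)$ at $\vartheta_n$ with width $c_n'$ eventually lies in $\partial p(\theta,\chi)$. By (5), its coordinates are bounded by the Lipschitz constant of $p(\cdot,\chi)$, and the mean step of $q$ tends to $\nabla q(\theta)$. Fatou's lemma gives

$$\limsup_n\, g_{c_n'}(\vartheta_n)\cdot(z_n-\vartheta_n)\le f(z)-f(\theta).$$

By compactness,

$$0\le\varepsilon_k:=\max_{\theta,z\in H}\big[g_{c_k}(\theta)\cdot(z-\theta)-f(z)+f(\theta)\big]\to0.$$

Write the gradient estimate as $\hat g_k=g_{c_k}(\theta_k)+\eta_k$. The $\eta_k$ are martingale differences, and

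$$E|\hat g_k|^2+E|\eta_k|^2\le C(1+\sigma^2/c_k^2). \tag{11}$$

Let $z_k$ be the projection of $\theta_k$ onto $S_H$, let $d_k=|\theta_k-z_k|$, and let $f^*=\min_Hf$. Since $\Pi_H$ is nonexpansive,

$$d_{k+1}^2\le d_k^2-2\alpha_k\big(f(\theta_k)-f^*-\varepsilon_k\big)+\omega_k,$$

where $\omega_k=\alpha_k^2|\hat g_k|^2-2\alpha_k\eta_k\cdot(\theta_k-z_k)$. By A.1), (11), and martingale convergence, $\sum\omega_k$ converges w.p.1. Hence $V_k=d_k^2+\sum_{j\ge k}\omega_j$ satisfies $V_k-d_k^2\to0$ and

$$V_{k+1}\le V_k-2\alpha_k\big(f(\theta_k)-f^*-\varepsilon_k\big).$$

Fix $\delta>0$. By compactness, there is a $\kappa>0$ such that, for large $k$, $V_k\ge\delta$ implies $V_{k+1}\le V_k-\kappa\alpha_k$. For large $k$, $V_k<\delta$ implies $V_{k+1}\le2\delta$. Since $\sum\alpha_k=\infty$, we obtain $\limsup V_k\le2\delta$. Thus $d_k\to0$. □

### Proof of Lemma 3

Translate so that $\theta^\circ=0$, and take $\bar\theta=G_K(x_0)$ in (9). The origin is not a minimizer, since $0\notin K-G_K(x_0)$.

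Put $A=P_DJ$. Since $A$ is invertible, $R^r=D^\perp\oplus JD$. Let $Q$ be the projection onto $D^\perp$ along $JD$, so that $|\theta|\le C(|P_D\theta|+|Q\theta|)$. Constants $C$ below do not depend on $k$ or $k_0$.

Define $v_k=P_D\theta_k/c_k-x_0$, and start from $\theta_0=c_0x_0$. For a small fixed $\delta$ and large $k_0$, the conditions

$$|\theta_k|\le\delta,\qquad|v_k|\le\delta \tag{12}$$

imply that $\theta_k$ is interior to $H$ and that $g_{c_k}(\theta_k)=\theta_k+Jv_k$.

Let $\lambda_k=\alpha_k/c_{k+1}$, and define

$$\zeta_k=\sum_{j<k}\lambda_j\eta_j,\qquad\zeta_k'=\sum_{j<k}\alpha_j\eta_j.$$

By (11) and the assumptions on the gains, these martingales converge w.p.1, and their total variances tend to zero as $k_0\to\infty$. For any $\rho>0$, Doob's inequality shows that both stay within distance $\rho$ of zero with probability tending to one. We work on this event.

Suppose that (12) has held through time $k$ and that the projection has not acted. Before projection, the next iterate satisfies

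$$v_{k+1}+P_D\zeta_{k+1}=(I-\lambda_kA)(v_k+P_D\zeta_k)+\lambda_k(\beta_k+AP_D\zeta_k), \tag{13}$$

$$Q(\theta_{k+1}+\zeta'_{k+1})=(1-\alpha_k)Q(\theta_k+\zeta'_k)+\alpha_kQ\zeta'_k, \tag{14}$$

where

$$\beta_k=\Big(\frac{c_k-c_{k+1}}{\alpha_k}-c_k\Big)(x_0+v_k).$$

Since $s\le1$, we have $|\beta_k|\le Cc_0$. By Lyapunov's theorem, there are a norm on $D$ and a $\kappa>0$ such that $\|I-\lambda A\|\le1-\kappa\lambda$ for small $\lambda>0$. Iterating (13) and (14) gives

$$|v_{k+1}|+|\theta_{k+1}|\le C(c_0+\rho).$$

For small $\rho$ and large $k_0$, the right side is less than $\delta$. By induction, (12) always holds and the projection never acts.

It follows that $P_D\theta_k=c_k(x_0+v_k)\to0$. By (14) and $\sum\alpha_k=\infty$, the sequence $Q(\theta_k+\zeta'_k)$ has the same limit as $Q\zeta'_k$. Hence $Q\theta_k\to0$, and $\theta_k\to\theta^\circ$.

Finally, the hypotheses persist under small changes of $\theta^\circ$ along $D^\perp$ and of $x_0$ in $D$. Because $D^\perp\oplus JD=R^r$, the resulting points $\bar\theta=\theta^\circ+G_K(x_0)$ fill an open set. □
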